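# RANDOM SUBSPACES HAVE NO SPURIOUS STATIONARY POINTS UNDER POINTWISE HESSIAN SPECTRAL CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order methods optimize very high-dimensional functions while exploring few directions. Existing non-convex theory explains this for particular algorithms that draw new random directions at every step. We show that few directions suffice because of the landscape itself. Suppose that $\log\det(I+|\nabla^2f(x)|/\lambda)\le D$ at every point of $\mathbb R^d$, with no condition on the eigenvectors. Restrict $f$ to one Gaussian subspace of dimension $k=\mathcal O(D+\log d)$ and add weight decay $\lambda$. With high probability, *every* stationary point of the reduced problem of norm at most $R$ has full gradient at most $5\lambda R$. The subspace also retains the global minimum up to $\mathcal O(\lambda R^2)$ when a minimizer lies within distance $R$. If the weight decay is randomly centered, the reduced local minimizers are approximate second-order stationary points of $f$. Under a Hessian trace-norm bound, the subspace has as many directions as the two-point Gaussian method draws. Under a rank bound it has exponentially fewer. A family of "Twisted Wells" shows that the log-determinant is necessary for every spectrum, up to a constant factor and three eigenvalues.

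## 1 INTRODUCTION

Zeroth-order (ZO) optimization is used on models whose number of parameters far exceeds any feasible query budget (Malladi et al., 2023). A run of the two-point method therefore stays in a random subspace of comparatively small dimension. Experiments indicate that this subspace can even be fixed in advance. Networks can be trained in a single random subspace (Li et al., 2018), and language models can be fine-tuned with a fixed pool of random seeds (Qin et al., 2024).

Recent theory attributes the efficiency of ZO methods to the Hessian spectrum (Yue et al., 2023; Malladi et al., 2023). Our starting point is the result of Anonymous (2026). If the trace norm of the Hessian is at most $H$ at each point, the two-point Gaussian method reaches squared gradient norm $\epsilon$ after $\mathcal O(H\Delta/\epsilon)$ steps, where $\Delta$ is the initial gap. The curvature directions may rotate freely, as they do on that paper's Twisted Valley.

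That analysis concerns one algorithm, and it needs each direction to be independent of the current point. In a fixed subspace this independence is lost. An optimizer searches precisely for the points at which the subspace sees no gradient, and with rotating curvature the gradients it meets need not lie near any low-dimensional space. We ask whether a pointwise condition on the spectrum can rule out such traps, and how many directions this takes.

We show that it can, and that the number of directions is governed by a log-determinant, which can be far smaller than the trace. Our contributions are as follows.

- We prove that one Gaussian subspace of dimension $\mathcal O(D+\log d)$ has no spurious stationary points (Theorem 4.1). The guarantee holds at all stationary points at once, so it applies to any optimizer that converges to one (Corollary 4.4).
- We prove companion results for local and global minima (Theorems 4.2 and 4.3). We also solve convex–concave problems with $\tilde{\mathcal O}((D+\log d)^2)$ function values (Corollary 4.5).
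- We prove a matching lower bound for every spectrum (Theorem 5.1). For Hessians of rank $r$ and norm $L$, rotation raises the required dimension from order $r$ to order $r\log(L/\lambda)$.

## 2 RELATED WORK

**Curvature conditions with fresh directions.** Yue et al. (2023) measure ZO complexity by sums of powers of the Hessian eigenvalues, and Anonymous (2026) treats the pointwise trace norm for non-convex objectives. Peng et al. (2026) allow a one-sided trace bound and prove that $H\Delta/\epsilon$ queries are necessary in high dimension. These upper bounds, like those for sketched estimators (Ye et al., 2025), redraw the directions at each iteration.

**A single random subspace.** One embedding suffices when $f$ depends only on a fixed low-dimensional subspace (Wang et al., 2016). For general Lipschitz objectives, the success probability guaranteed by Cartis et al. (2023) decays exponentially in $d$. Larsen et al. (2022) and Cheng et al. (2026) study when a random subspace meets a sublevel set and obtain spectral formulas for quadratics. Sketching results of Zhang et al. (2013) and Lacotte et al. (2019) cover convex losses of a fixed data matrix. We know of no earlier result that controls all stationary points in a fixed random subspace from the pointwise spectrum of a non-convex function. Random slices can misrepresent curvature, for example by turning saddles into minima (Böttcher & Wheeler, 2024).

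**Determinants and critical points.** Our proof is a first-moment bound of Kac–Rice type (Azaïs & Wschebor, 2009), a method familiar from random landscapes (Auffinger et al., 2013). Here the function is arbitrary and only the subspace is random. Replacing near-critical points by small ellipsoids is in the spirit of Yomdin (1983). The log-determinant has the form of the information gain of Srinivas et al. (2010).

## 3 PRELIMINARIES

This section defines the reduced problem and states the curvature condition.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$. The letter $C$ denotes universal constants. For a fixed scale $\lambda>0$, put
$$J(M):=\prod_i\bigl(1+s_i(M)/\lambda\bigr).$$

### 3.1 PROBLEM SETTING

Let $d\ge2$, $f\in C^2(\mathbb R^d)$ and $x_0\in\mathbb R^d$. Write $f^*:=\inf f$ and $\Delta:=f(x_0)-f^*$. Draw once a matrix $S\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries, and define
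$$x(z):=x_0+Sz,\qquad F_\kappa(z):=f(x(z))+\frac\kappa2\|z\|^2,\qquad z\in\mathbb R^k. \tag{1}$$
With this normalization, a fixed displacement $v\in\mathbb R^d$ corresponds to $z=S^\top v$, which has norm about $\|v\|$ and satisfies $\mathbb E[Sz]=v$. A value of $F_\kappa$ costs one value of $f$.

### 3.2 ASSUMPTIONS

**Assumption 3.1 (Pointwise log-determinant condition).** For all $x\in\mathbb R^d$,
$$\log J(\nabla^2f(x))=\sum_{i=1}^d\log\Bigl(1+\frac{s_i(\nabla^2f(x))}{\lambda}\Bigr)\le D.$$

A trace-norm bound $H$ gives $D=H/\lambda$. Eigenvalues above $\lambda$, however, are charged only logarithmically. We write $L:=\sup_x\|\nabla^2f(x)\|$, so that $1+L/\lambda\le e^D$.

**Assumption 3.2 (Subspace dimension).** $40(D+\log d)\le k\le d$.

## 4 LANDSCAPE ANALYSIS

Throughout this section, Assumptions 3.1 and 3.2 hold and $R>0$ is fixed. Proofs are in Appendix A. Our main result concerns stationary points.

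**Theorem 4.1 (No spurious stationary points).**

*(i) With probability at least $1-e^{-k/4}$, every $z$ with $\|z\|\le R$ and $\nabla F_\lambda(z)=0$ satisfies*
$$\|\nabla f(x(z))\|\le5\lambda R. \tag{2}$$

*(ii) Suppose also that $\nabla^2f$ is $\rho$-Lipschitz and that $k\ge40(D+\log d+\log(1+\rho R/\lambda))$. Fix $\kappa\in[0,\lambda]$. With the same probability, (2) holds for every $z$ with $\|z\|\le R$ and*
$$\|\nabla F_\kappa(z)\|\le\lambda d^{-4}\min\{Re^{-D},\lambda/\rho\}.$$

For comparison, consider the full problem $f(x_0+v)+\frac\lambda2\|v\|^2$. A stationary point with $\|v\|=R$ has $\|\nabla f\|=\lambda R$. Passing from $d$ variables to $k$ thus costs a factor of five. Part (ii) covers inexact solutions, and with $\kappa=0$ it covers training without weight decay.

The next result rules out saddles of $f$ that appear as minima in the subspace.

**Theorem 4.2 (No spurious local minima).** *Let $z_0\sim\mathcal N(0,R^2I_k/k)$ be independent of $S$. With probability at least $1-e^{-k/4}$, every local minimizer $z$ of $f(x(z))+\frac\lambda2\|z-z_0\|^2$ with $\|z\|\le5R$ satisfies*
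$$\|\nabla f(x(z))\|\le C\lambda R,\qquad\nabla^2f(x(z))\succeq-C\lambda I_d.$$

The absence of spurious stationary points also has a global consequence, which needs no convexity.

**Theorem 4.3 (The global minimum is retained).** *If $f$ has a global minimizer within distance $R$ of $x_0$, then with probability at least $1-e^{-k/4}$,*
$$\min_zF_\lambda(z)\le f^*+78\lambda R^2.$$

Choosing $\lambda$ gives a guarantee that does not depend on the optimizer.

**Corollary 4.4 (Number of directions).** *Let $0<\Delta<\infty$, $\epsilon>0$ and $\lambda=\epsilon/(50\Delta)$. With probability at least $1-e^{-k/4}$, every sequence with $F_\lambda(z_t)\le F_\lambda(0)$ and $\nabla F_\lambda(z_t)\to0$ satisfies*
$$\limsup_{t\to\infty}\|\nabla f(x(z_t))\|^2\le\epsilon.$$

The sequence may depend on $S$ in any way. Under the Polyak–Łojasiewicz condition with constant $\mu$, its limiting optimality gap is therefore at most $\epsilon/(2\mu)$. The table compares the orders of the numbers of directions, omitting our additive $\log d$.

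| Condition at every point | Fresh directions (Anonymous, 2026) | Fixed directions (Corollary 4.4) |
|---|---|---|
| trace norm at most $H$ | $H\Delta/\epsilon$ | $H\Delta/\epsilon$ |
| $s_i\le Li^{-\beta}$, fixed $\beta>1$ | $L\Delta/\epsilon$ | $(L\Delta/\epsilon)^{1/\beta}$ |
| rank at most $r$, norm at most $L$ | $rL\Delta/\epsilon$ | $r\log(1+L\Delta/\epsilon)$ |

The Twisted Valley has Hessian rank at most four. Hence $\mathcal O(\log d+\log(1+\Delta/\epsilon))$ fixed directions suffice for it, although its curvature visits every coordinate.

The proof uses no descent inequality, so it also applies to saddle-point problems.

**Corollary 4.5 (Convex–concave problems).** *Write $x=(x',x'')$. Let $f$ be convex in $x'$ and concave in $x''$, with a saddle point within distance $R$ of $x_0$. There is an algorithm that uses $\mathcal O(k^2\log(d+dL/\lambda))$ exact function values and, with probability at least $1-e^{-k/4}$, returns $\hat x$ with*
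$$\|\nabla f(\hat x)\|\le C\lambda R,\qquad\max_{\|y-x_0\|\le R}\bigl[f(\hat x',y'')-f(y',\hat x'')\bigr]\le C\lambda R^2.$$

For Hessians of rank at most $r$, a gap $\epsilon\le LR^2$ thus costs $\mathcal O(r^2\log^3(dLR^2/\epsilon))$ values.

**Remark 4.6 (Directions and queries).** Corollary 4.4 counts directions, that is, trainable parameters or stored seeds. It does not bound the time an optimizer needs on the reduced non-convex problem, and the tolerance in Theorem 4.1(ii) is polynomially small in $d$. We claim no improved query bound for general non-convex minimization.

**Proof outline.** For a fixed $z$, the point $x(z)$ depends on $S$ only through $Sz$, and the other $k-1$ directions are independent of it. If the full gradient has norm $K\lambda R$, the reduced gradient has size $\lambda\ell$ with probability about $(\ell/KR)^{k-1}$. A union bound over a net is too weak, because the mesh would be set by the largest curvature in all $k$ directions.

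Instead, we surround each stationary point by an ellipsoid on which the reduced gradient is $\mathcal O(\lambda\ell)$. Its volume is at least that of an $\ell$-ball divided by $J(S^\top\nabla^2f\,S)$. For a fixed matrix $A$ we have $\mathbb E J(S^\top AS)\le J(A)$, whatever the eigenvectors of $A$. The dependence between $S$ and the Hessian is confined to a perturbation of rank four. The last factor of $\ell$ comes from the radial equation, which we integrate with $x$ held fixed. Then $\ell$ cancels, leaving $d^{\mathcal O(1)}e^{5D}(2.5/K)^{k-1}$.

## 5 TWISTED WELLS: A LOWER BOUND FOR EVERY SPECTRUM

This section shows that the log-determinant in Theorem 4.1 cannot be replaced by a quantity of smaller order.

### 5.1 CONSTRUCTION

We use a group of coordinates $a\in\mathbb R^m$ to select a well, and a group $y\in\mathbb R^{k+1}$ to give each well its own slope. With $\chi(v):=(1-\|v\|^2)_+^3$, define
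$$f(x):=\lambda R^2\sum_{j=1}^N\chi\bigl(\Gamma(a-a_j)\bigr)\Bigl(8K\sin\frac{w_j^\top y}{R}-1\Bigr). \tag{3}$$
The matrix $\Gamma$ is diagonal, the wells are disjoint, and the unit vectors $w_j$ form a net of the sphere. The number of wells that fit in a ball is a determinant. Once it exceeds the size of the net, some well has a slope that the subspace barely sees. This handles spectra dominated by large eigenvalues, and a quadratic handles the rest.

**Theorem 5.1.** *For every $K\ge1$ there is $C_K$ with the following property. Let $\lambda,R>0$, $20\le k\le d/2$ and $\sigma_1\ge\dots\ge\sigma_d\ge0$ satisfy*
$$\sum_{i=4}^d\log(1+\sigma_i/\lambda)\ge C_Kk.$$
*Then there is $f\in C^2(\mathbb R^d)$, bounded below, with $s_i(\nabla^2f(x))\le\sigma_i$ for all $x$ and $i$, for which the following holds with $x_0=0$. With probability at least $1-2e^{-k/32}$, $F_\lambda$ has a local minimizer $z$ with $\|z\|\le R$ and $\|\nabla f(x(z))\|\ge K\lambda R$.*

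### 5.2 COMPARISON WITH A FIXED ACTIVE SUBSPACE

Suppose $f$ depends only on the projection onto a fixed $r$-dimensional subspace, and let $k\ge4r$. With probability at least $1-e^{-k/32}$, we have $\|S^\top g\|\ge\|g\|/4$ on that subspace. Every stationary point of $F_\lambda$ then satisfies $\|\nabla f\|\le4\lambda\|z\|$, regardless of $L$.

If we know only that the Hessian has rank at most $r$ at each point, Theorem 5.1 forces $k$ to be of order $(r-3)\log(1+L/\lambda)$. By Theorem 4.1, order $r\log(1+L/\lambda)+\log d$ suffices. Rotation therefore has a cost, and the cost is a logarithm.

## 6 CONCLUSION

A pointwise bound on the Hessian spectrum reduces a non-convex problem to one random subspace. The reduction creates no spurious stationary points and retains the global minimum, and the dimension it needs is a log-determinant. We do not know whether the additive $\log d$ in Theorem 4.1 or the random center in Theorem 4.2 can be removed.

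## A PROOFS OF THE RESULTS IN SECTION 4

We work with a $C^1$ vector field $V$ on $\mathbb R^d$ whose Jacobian $A(x)$ satisfies $J(A(x))\le e^D$ everywhere, and we put $L=\sup\|A\|$. Except in Corollary 4.5, $V=\nabla f$. For $\kappa\in[0,\lambda]$ and $b\in\mathbb R^k$, write
$$\Psi(z):=S^\top V(x(z))+\kappa z-b,\qquad B(z):=S^\top A(x(z))S.$$
Assumption 3.2 and $d\ge2$ force $d\ge k\ge200$. Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$. We use four standard facts.

- **(F1)** For an $n\times m$ standard Gaussian matrix with $n\ge m$, each of the events $s_1>\sqrt n+\sqrt m+t$ and $s_m<\sqrt n-\sqrt m-t$ has probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). So does $\|g\|>\sqrt n+t$ for $g\sim\mathcal N(0,I_n)$. In particular, $\mathcal G:=\{\|S\|^2\le d\}$ has probability at least $1-e^{-2d}$.
- **(F2)** If $w\sim\mathcal N(0,I_n/k)$ with $n\in\{k-1,k\}$, then $w$ lies in a given ball of radius $s$ with probability at most $\sqrt e(\sqrt e\,s)^n$. This follows from the maximum of the density and $\omega_n\le(2\pi e/n)^{n/2}$.
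- **(F3)** A polynomial $p$ of degree at most $m$ in Gaussian variables satisfies $\|p\|_{L^4}\le3^{m/2}\|p\|_{L^2}$ (Janson, 1997, Chapter 5). By Hölder's inequality, $\|p\|_{L^2}\le3^m\|p\|_{L^1}$.
- **(F4)** Singular values are 1-Lipschitz in the operator norm and do not increase under multiplication by orthogonal projections. If $\operatorname{rank}N\le j$, then $s_{i+j}(M+N)\le s_i(M)$.

The first lemma shows that sketching does not increase $J$ on average.

**Lemma A.1.** *For a fixed $A\in\mathbb R^{d\times d}$, we have $\mathbb EJ(S^\top AS)\le J(A)$ and $\|J(S^\top AS)\|_{L^2}\le9^kJ(A)$.*

*Proof.* Take a singular value decomposition $A=U_1\Sigma U_2^\top$ and put $X_j:=(\Sigma/\lambda)^{1/2}U_j^\top S$. Then $S^\top AS/\lambda=X_1^\top X_2$. By the polar decomposition there is an orthogonal $O$ with
$$J(S^\top AS)=\det(I+OX_1^\top X_2)=\det\left(\begin{bmatrix}I\\X_1O^\top\end{bmatrix}^\top\begin{bmatrix}I\\X_2\end{bmatrix}\right)\le\sqrt{p_1p_2},$$
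where $p_j:=\det(I+X_j^\top X_j)$. The inequality follows from the Cauchy–Binet formula and Cauchy–Schwarz.

The expected Gram determinant of $m$ independent $\mathcal N(0,I_k/k)$ vectors is $k(k-1)\cdots(k-m+1)/k^m\in[0,1]$. Expanding $p_j=\det(I_d+X_jX_j^\top)$ in principal minors therefore gives
$$\mathbb Ep_j\le\sum_{T\subseteq\{1,\dots,d\}}\prod_{i\in T}\frac{s_i(A)}\lambda=J(A).$$
Each $p_j$ is a nonnegative polynomial of degree at most $2k$ in $S$. Both claims now follow from $\sqrt{p_1p_2}\le(p_1+p_2)/2$ and (F3). □

Call $\ell$ *admissible for $R$* if $0<\ell\le Re^{-D}/d^2$ and
$$\|A(x)-A(\tilde x)\|\le\lambda/d^2\quad\text{whenever }\|x-x_0\|\le\sqrt d\,R\text{ and }\|x-\tilde x\|\le\sqrt d\,\ell.$$
Such an $\ell$ exists by uniform continuity on compact sets, and it does not depend on $S$. Put $\eta:=\frac32\lambda\ell$.

**Lemma A.2.** *Let $\ell$ be admissible for $R$. Suppose that $\mathcal G$ holds, $\|z_*\|\le R$ and $\|\Psi(z_*)\|\le\lambda\ell/k$. Then there is an ellipsoid $E$, contained in the ball of radius $\ell$ around $z_*$, such that*
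$$\frac e{\omega_k\ell^k}\int_EJ(B(z))\,dz\ge1. \tag{4}$$
*Every $z\in E$ satisfies $\|\Psi(z)\|\le\eta$ and $\|V(x(z))-V(x(z_*))\|\le\lambda R/k$. The matrices $A(x(z))$ and $B(z)$ are within $\lambda/k$ of their values at $z_*$.*

*Proof.* Let $B_*:=B(z_*)$ and
$$E:=\{z_*+h:\ \|B_*h\|^2+\lambda^2\|h\|^2\le\lambda^2\ell^2\}.$$
On $E$ we have $\|x(z)-x(z_*)\|\le\sqrt d\,\ell$. The claims on $V$, $A$ and $B$ follow from admissibility, $L\le\lambda e^D$ and $k\le d$. Integrating the Jacobian $B+\kappa I$ of $\Psi$ along a segment gives
$$\|\Psi(z_*+h)\|\le\frac{\lambda\ell}k+\|B_*h\|+\lambda\|h\|+\frac{\lambda\ell}k\le\Bigl(\sqrt2+\frac2k\Bigr)\lambda\ell\le\eta.$$
Finally,
$$\operatorname{vol}E=\omega_k\ell^k\prod_i\bigl(1+s_i(B_*)^2/\lambda^2\bigr)^{-1/2}\ge\frac{\omega_k\ell^k}{J(B_*)},$$
and on $E$, (F4) gives $J(B_*)\le(1+1/k)^kJ(B(z))\le eJ(B(z))$. This proves (4). □

The next proposition is the central estimate.

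**Proposition A.3.** *Let $b=0$ and $K\ge5$, and let $\ell$ be admissible for $R$. Let $p$ be the probability that $\mathcal G$ holds and some $z_*$ satisfies*
$$\|z_*\|\le R,\qquad\|\Psi(z_*)\|\le\lambda\ell/k,\qquad\|V(x(z_*))\|\ge K\lambda R.$$
*If $\kappa=\lambda$, then $p\le e^{-2k/5}(5/K)^{k-1}$. For any $\kappa\in[0,\lambda]$, this bound holds with an additional factor $R/\ell$.*

*Proof.* Put $n:=k-1$, $R_1:=(1+1/k)R$ and $\delta:=(1-1/k)K\lambda R$. Lemma A.2 and Tonelli's theorem give
$$p\le\frac e{\omega_k\ell^k}\int_{\|z\|\le R_1}\mathbb E\Bigl[J(B(z))\,\mathbf 1_{\mathcal G}\,\mathbf 1\{\|\Psi(z)\|\le\eta,\ \|V(x(z))\|\ge\delta\}\Bigr]dz. \tag{5}$$

*Step 1: Decoupling at a fixed point.* Fix $z=t\theta$ with $t>0$ and $\|\theta\|=1$. Let $u:=S\theta\sim\mathcal N(0,I_d/k)$ and $P:=I-\theta\theta^\top$. The matrix $SP$ is independent of $u$.

Condition on $u$. This fixes $x=x_0+tu$, $g:=V(x)$ and $A:=A(x)$, and we may assume $\|g\|\ge\delta$. With $\hat g:=g/\|g\|$ and $Q:=I-\hat g\hat g^\top$, decompose
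$$S=u\theta^\top+\hat gw^\top+W,\qquad w:=PS^\top\hat g,\qquad W:=QSP.$$
Conditionally on $u$, the vector $w$ is $\mathcal N(0,P/k)$ and is independent of $W$. The radial and tangential parts of $\Psi$ are
$$\theta^\top\Psi(z)=u^\top g+\kappa t,\qquad P\Psi(z)=\|g\|\,w.$$
By (F2), $(1-1/k)^{-n}\le e$ and $\frac32\sqrt e\le2.5$,
$$\mathbb P\bigl(\|P\Psi(z)\|\le\eta\mid u\bigr)\le e^{3/2}\Bigl(\frac{2.5\,\ell}{KR}\Bigr)^n.$$

Since $S-W$ has rank at most two, $B(z)-W^\top AW$ has rank at most four. On $\mathcal G$ we have $1+\|B(z)\|/\lambda\le de^D$, so (F4) gives
$$J(B(z))\mathbf 1_{\mathcal G}\le d^4e^{4D}J(W^\top AW).$$
Given $u$, the matrix $W$ has the law of $QS'P$ for an independent copy $S'$ of $S$. By (F4) and Lemma A.1,
$$\mathbb E[J(W^\top AW)\mid u]\le J(QAQ)\le e^D.$$

We insert these bounds into (5), use the conditional independence of $w$ and $W$, and pass to polar coordinates. This yields
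$$p\le e^{5/2}kd^4e^{5D}\Bigl(\frac{2.5}K\Bigr)^n\frac{\mathcal I}{\ell R^n}, \tag{6}$$
where
$$\mathcal I:=\int_0^{R_1}t^n\,\mathbb P\bigl(|u^\top V(x_0+tu)+\kappa t|\le\eta\bigr)\,dt.$$

*Step 2: The radial equation.* For any $\kappa$ we have $\mathcal I\le R_1^k/k\le eR^k/k$.

Now let $\kappa=\lambda$. Let $\varphi_t$ be the density of $y=tu$, and put $c(y):=y^\top V(x_0+y)$. Then
$$\mathcal I=\int_{\mathbb R^d}\int_0^{R_1}t^n\varphi_t(y)\,\mathbf 1\{|c(y)/t+\lambda t|\le\eta\}\,dt\,dy.$$
For fixed $y$, the indicator is supported on a set of $t$ of length at most $2\eta/\lambda=3\ell$. Indeed, if $c(y)\le0$, the function $c(y)/t+\lambda t$ has derivative at least $\lambda$. If $c(y)>0$, the condition forces $t\le\eta/\lambda$.

Let $t_j:=R_1(1+1/d)^{-j}$. For $t\in(t_{j+1},t_j]$ we have $\varphi_t\le(t_j/t)^d\varphi_{t_j}\le e\varphi_{t_j}$. Each $\varphi_{t_j}$ integrates to one, so
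$$\mathcal I\le3e\ell\sum_{j\ge0}t_j^n\le3e\ell(d+1)R_1^n\le3e^2(d+1)\ell R^n.$$

*Step 3: Constants.* Since $d\ge k\ge200$, we have $3e^{9/2}k(d+1)d^4\le d^8/2$. For $\kappa=\lambda$, (6) therefore gives
$$p\le d^8e^{5D}2^{-k}(5/K)^n\le e^{k/5}2^{-k}(5/K)^n\le e^{-2k/5}(5/K)^n.$$
For general $\kappa$, the first bound of Step 2 gives the same estimate multiplied by $R/\ell$. □

*Proof of Theorem 4.1.* Take $V=\nabla f$ and $b=0$, so that $\Psi=\nabla F_\kappa$. For (i), Proposition A.3 with $K=5$ bounds the failure probability by $e^{-2k/5}+e^{-2d}\le e^{-k/4}$.

For (ii), $\ell:=d^{-3}\min\{Re^{-D},\lambda/\rho\}$ is admissible, and the stated tolerance is at most $\lambda\ell/k$. Moreover,
$$R/\ell\le d^3e^D(1+\rho R/\lambda)\le e^{3k/40}.$$
The failure probability is at most $e^{-13k/40}+e^{-2d}\le e^{-k/4}$. □

*Proof of Theorem 4.2.* Take $\kappa=\lambda$ and $b=\lambda z_0$, and let $\ell$ be admissible for $5R$. Fix a large universal $K$. Let $\mathcal B$ be the event that $\mathcal G$ holds, $\|z_0\|\le2R$, and some $z_*$ with
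$$\|z_*\|\le5R,\qquad\Psi(z_*)=0,\qquad B(z_*)\succeq-\lambda I$$
violates the conclusion with $C=K+1$. Every local minimizer of norm at most $5R$ satisfies these three conditions. By (F1), it suffices to show $\mathbb P(\mathcal B)\le e^{-k}$.

*Step 1: Reduction to a fixed point.* On $\mathcal B$, every $z$ in the ellipsoid of Lemma A.2 has $\|z\|\le6R$ and $\|\Psi(z)\|\le\eta$. At each such $z$, one of the following events holds:
$$\begin{aligned}
\mathcal E_1(z)&:=\{\|V(x(z))\|\ge K\lambda R,\ \|S^\top V(x(z))\|\le9\lambda R\},\\
\mathcal E_2(z)&:=\{A(x(z))\text{ has an eigenvalue at most }-K\lambda,\ B(z)\succeq-2\lambda I\}.
\end{aligned}$$
These events depend only on $S$. Given $S$, (F2) applied to $z_0/R$ bounds the probability of $\|\Psi(z)\|\le\eta$ by $\sqrt e(2.5\,\ell/R)^k$.

Define $\theta,u,P$ as in Proposition A.3. The matrix $B(z)-PB(z)P$ has rank at most two. Conditioning on $u$ and using (F4) and Lemma A.1 gives
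$$\|J(B(z))\mathbf 1_{\mathcal G}\|_{L^2}\le d^2e^{3D}9^k.$$
By (4), Tonelli's theorem and Cauchy–Schwarz,
$$\mathbb P(\mathcal B)\le e^{3/2}15^kd^2e^{3D}9^k\sqrt q\le200^k\sqrt q,\qquad q:=\sup_{z\ne0}\mathbb P\bigl(\mathcal E_1(z)\cup\mathcal E_2(z)\bigr). \tag{7}$$

*Step 2: The two events.* Condition on $u$. The event $\mathcal E_1(z)$ requires $\|w\|\le9/K$, with $w$ as in Proposition A.3. By (F2), its probability is at most $\sqrt e(15/K)^{k-1}$.

For $\mathcal E_2(z)$, let $(\alpha_i,v_i)$ be the eigenpairs of $A(x(z))$, and suppose $\alpha_1\le-K\lambda$. The vectors $PS^\top v_i$ are independent $\mathcal N(0,P/k)$. By Assumption 3.1, at most $2D$ eigenvalues exceed $\lambda$, and
$$\sum_{i\in T}\alpha_i/\lambda\le2D,\qquad T:=\{i:0<\alpha_i\le\lambda\}.$$
Let $\mathcal U$ be the set of $\xi\perp\theta$ with $v_i^\top S\xi=0$ whenever $\alpha_i>\lambda$. Almost surely it has a fixed dimension $m\ge k-1-2D\ge k/2$.

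Let $\xi$ be the normalized projection of $S^\top v_1$ onto $\mathcal U$. Then $Z:=k(v_1^\top S\xi)^2$ is $\chi_m^2$. The variables $g_i:=\sqrt k\,v_i^\top S\xi$ for $i\in T$ are independent standard Gaussians, independent of $Z$. The inequality $\xi^\top B(z)\xi\ge-2\lambda$ implies
$$KZ\le2k+\sum_{i\in T}(\alpha_i/\lambda)g_i^2.$$
We apply Markov's inequality to the exponential of one quarter of the difference between the two sides. Since $\mathbb Ee^{sg_i^2}\le e^{2s}$ for $0\le s\le\frac14$,
$$\mathbb P(\mathcal E_2(z))\le e^{k/2+D}(1+K/2)^{-m/2}\le e^k(2/K)^{k/4}.$$
For $K$ large enough, (7) is at most $e^{-k}$. □

*Proof of Theorem 4.3.* We slide the subspace from the minimizer $x^*$ to $x_0$. For $t\in[0,1]$, put $y_t:=x^*+t(x_0-x^*)$ and
$$m(t):=\min_z\Bigl[f(y_t+Sz)-f^*+\frac\lambda2\|z\|^2\Bigr].$$
Then $m(0)=0$. Every minimizer $z_t$ satisfies $\frac\lambda2\|z_t\|^2\le m(t)\le f(y_t)-f^*$. The minimizers thus lie in a common compact set, and $m$ is Lipschitz. The bracket with $z=z_t$ fixed touches $m$ from above at $t$. Hence, wherever $m$ is differentiable,
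$$m'(t)=\nabla f(y_t+Sz_t)^\top(x_0-x^*).$$

Let $R':=13R$. Let $Y(t)$ be the largest value of $\|\nabla f(y_t+Sz)\|$ over the stationary points of the bracket with $\|z\|\le R'$. Set $Y(t)=0$ if there are none or if $\mathcal G$ fails. Proposition A.3, with base point $y_t$, gives
$$\mathbb P\bigl(Y(t)\ge5s\lambda R'\bigr)\le e^{-2k/5}s^{-(k-1)}\qquad(s\ge1).$$
Thus $\mathbb E(Y(t)-5\lambda R')_+\le\lambda R'e^{-2k/5}$. By Tonelli's theorem and Markov's inequality, with probability at least $1-e^{-k/4}$, the event $\mathcal G$ holds and $\int_0^1Y\le6\lambda R'$.

On this event, suppose $m\le\lambda R'^2/2=84.5\lambda R^2$ on $[0,t]$. Then all minimizers up to time $t$ have norm at most $R'$, so
$$m(t)\le R\int_0^tY\le78\lambda R^2.$$
By continuity, $m$ never reaches $84.5\lambda R^2$. Hence $m(1)\le78\lambda R^2$. □

*Proof of Corollary 4.4.* The condition $F_\lambda(z_t)\le F_\lambda(0)$ gives $\|z_t\|^2\le R^2:=2\Delta/\lambda$. Every limit point of the sequence is stationary. At such a point, Theorem 4.1(i) gives $\|\nabla f\|^2\le25\lambda^2R^2=\epsilon$. □

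*Proof of Corollary 4.5.* Take $V=(\nabla_{x'}f,-\nabla_{x''}f)$, $\kappa=\lambda$ and $b=0$. The field $V$ is monotone and vanishes at the saddle point $x^*$. Its Jacobian has the same singular values as $\nabla^2f$. On $\mathcal G$, the map $\Psi$ is $\lambda$-strongly monotone and $L'$-Lipschitz, with $L':=\lambda+dL$. It has a unique zero $z_*$. Put $\bar x:=x(z_*)$.

*Step 1: The exact solution.* Apply Proposition A.3 with radius $2^jR$ and $K=5\cdot2^{j/2}$ for every $j\ge0$. The total failure probability is at most $2e^{-2k/5}+e^{-2d}\le e^{-k/4}$. Let $j$ be minimal with $\|z_*\|\le2^jR$. By monotonicity,
$$\lambda\|z_*\|^2=V(\bar x)^\top(x_0-\bar x)\le V(\bar x)^\top(x_0-x^*)\le5\cdot2^{3j/2}\lambda R^2.$$
If $j\ge1$, then $\|z_*\|>2^{j-1}R$, so $2^{j/2}<20$. In all cases, $\|z_*\|\le400R$ and $\|V(\bar x)\|\le C\lambda R$.

*Step 2: Cutting planes.* Finite differences evaluate $\Psi$ to any accuracy from $2k+1$ values of $f$. Put $\tau:=\lambda^2R/L'$ and start from the ball of radius $401R$. At the centroid $z$ of the current body, compute $\hat\Psi$ with error at most $\tau\lambda/(8L')$. Stop if $\|\hat\Psi\|\le\tau/2$. Otherwise, intersect the body with $\{\zeta:\hat\Psi^\top(\zeta-z)\le0\}$.

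At a step that does not stop, $h:=\|z-z_*\|\ge\tau/(4L')$. Hence
$$\hat\Psi^\top(z-z_*)\ge\lambda h^2/2,\qquad\|\hat\Psi\|\le2L'h.$$
The cut therefore retains the ball of radius $(\lambda/L')^3R/16$ around $z_*$. A cut through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). The method stops after $\mathcal O(k\log(2L'/\lambda))$ steps, at a point $\hat z$ with $\|\Psi(\hat z)\|\le\tau$.

*Step 3: The output.* Let $\hat x:=x(\hat z)$. Since $\|\hat z-z_*\|\le\tau/\lambda$, we have $\|V(\hat x)\|\le\|V(\bar x)\|+\lambda R$. Also,
$$V(\hat x)^\top(\hat x-x_0)=\hat z^\top\Psi(\hat z)-\lambda\|\hat z\|^2\le\frac{\tau^2}{4\lambda}\le\lambda R^2.$$
By convexity and concavity, the gap at $y$ is at most $V(\hat x)^\top(\hat x-y)\le C\lambda R^2$. □

## B PROOF OF THEOREM 5.1

Let $M\ge4(K+2)$ be a sufficiently large constant, and put $\alpha_i:=\min\{\sigma_i,\lambda\}$.

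**Case 1: $\sum_i\alpha_i\ge Mk\lambda$.** Let $A:=\operatorname{diag}(\alpha_i)$, $\delta:=(K+2)\lambda R$ and $f(x):=\frac12x^\top Ax-\delta x_1$. This function is bounded below because $\alpha_1>0$.

For a unit vector $\xi$, the variable $k\xi^\top S^\top AS\xi$ has the law of $\sum_i\alpha_ig_i^2$ with independent standard Gaussians $g_i$. By Bernstein's inequality, it deviates from $\operatorname{Tr}A$ by more than $\frac14\operatorname{Tr}A$ with probability at most $2e^{-cMk}$, for a universal $c>0$. The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on a $\frac14$-net, and there is such a net with at most $9^k$ points (Vershynin, 2018, Sections 2.8, 4.2 and 4.4). For $M$ large, it follows that $S^\top AS\succeq\frac12M\lambda I$ with probability at least $1-e^{-k}$.

By (F1), $\|S^\top e_1\|\le2$ with probability at least $1-e^{-k/2}$. On both events, the minimizer $z=\delta(S^\top AS+\lambda I)^{-1}S^\top e_1$ has norm at most $4\delta/(M\lambda)\le R$. Moreover, $|\partial_1f(Sz)|\ge\delta-2\lambda R=K\lambda R$.

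**Case 2: $\sum_i\alpha_i<Mk\lambda$.** We use the function (3).

*Step 1: Choice of $m$.* Put $\Lambda_0:=17920K$, $\Lambda:=2\Lambda_0^2$ and $l_i:=\log(1+\sigma_i/\lambda)$. Let $n$ be the number of indices with $\sigma_i\ge\Lambda\lambda$. Then $n<Mk$ and $\sum_{i>n}l_i\le\Lambda Mk$. For $C_K>\Lambda M$, it follows that $n\ge4$ and
$$\sum_{i=4}^nl_i\ge(C_K-\Lambda M)k.$$
Let $n':=\lfloor n/2\rfloor-1$ and $m:=\min\{n',\lfloor k/4\rfloor\}$, so that $m\ge n'/(3M)$. Since the $l_i$ are nonincreasing,
$$\sum_{i=1}^ml_{2i}\ge\frac1{3M}\sum_{i=1}^{n'}l_{2i}\ge\frac1{6M}\sum_{i=4}^nl_i\ge\frac{(C_K-\Lambda M)k}{6M}. \tag{8}$$
Also, $\sigma_{2m+2}\ge\Lambda\lambda$ and $m+k+1\le d$.

*Step 2: Placing the wells.* Let $w_1,\dots,w_N$ be a $\frac1{256K}$-net of the unit sphere of $\mathbb R^{k+1}$, with $N\le(513K)^{k+1}$. Put $\Gamma_{ii}:=R^{-1}\sqrt{\sigma_{2i}/(70K\lambda)}$ for $i\le m$.

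Take a maximal set of points in the ball of radius $R/8$ in $\mathbb R^m$ with $\|\Gamma(a_i-a_j)\|>2$ for $i\ne j$. By maximality, the ellipsoids $\|\Gamma(a-a_j)\|\le2$ cover the ball. Comparing volumes, the number of points is at least
$$\prod_{i=1}^m\frac{R\Gamma_{ii}}{16}=\prod_{i=1}^m\Bigl(\frac{\sigma_{2i}}{\Lambda_0\lambda}\Bigr)^{1/2}\ge\exp\Bigl(\frac14\sum_{i=1}^ml_{2i}\Bigr).$$
By (8), this exceeds $N$ for $C_K$ large. Keep $N$ of the points. The terms of (3) then have disjoint supports, and $f$ is bounded and $C^2$.

*Step 3: The spectrum.* We have $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le6$. The Hessian of $(v,t)\mapsto\chi(v)(8K\sin t-1)$ therefore has norm at most $54K+16K=70K$. On the $j$-th well,
$$\pm\nabla^2f\preceq70K\lambda\operatorname{diag}\bigl(R^2\Gamma^2,\ w_jw_j^\top,\ 0\bigr).$$
The nonzero eigenvalues on the right are $\sigma_2,\sigma_4,\dots,\sigma_{2m}$ and $70K\lambda\le\sigma_{2m+2}$. Thus, for $i\le m+1$, at most $2(i-1)$ singular values of $\nabla^2f$ exceed $\sigma_{2i}$. This gives
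$$s_{2i}\le s_{2i-1}\le\sigma_{2i}\le\sigma_{2i-1}.$$
All later singular values vanish, so $s_i(\nabla^2f)\le\sigma_i$ everywhere.

*Step 4: A spurious minimizer.* Let $S_a$ and $S_y$ be the blocks of rows of $S$ corresponding to $a$ and $y$. By (F1), with probability at least $1-2e^{-k/32}$, we have $s_m(S_a)\ge\frac14$ and $\|S_y\|\le4$.

The map $S_y^\top:\mathbb R^{k+1}\to\mathbb R^k$ has a nonzero kernel, so some $j$ satisfies $\|S_y^\top w_j\|\le1/(64K)$. Consider the compact set
$$\Omega:=\{z:\ \|z\|\le R,\ \|\Gamma(S_az-a_j)\|\le1\}.$$
On $\Omega$, only the $j$-th term of (3) is active, and its last factor lies in $[-\frac98,-\frac78]$. We compare three values of $F_\lambda$ on $\Omega$.

- Some $z$ with $\|z\|\le R/2$ solves $S_az=a_j$, and there $F_\lambda\le-\frac34\lambda R^2$.
- Where $\|z\|=R$, we have $F_\lambda\ge-\frac58\lambda R^2$.
- Where $\|\Gamma(S_az-a_j)\|=1$, we have $F_\lambda\ge0$.

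A minimizer of $F_\lambda$ over $\Omega$ is therefore interior, and so it is a local minimizer on $\mathbb R^k$. Its value is at most $-\frac34\lambda R^2$, which forces $\chi\ge\frac23$ there. At this point,
$$\|\nabla f\|\ge\|\nabla_yf\|\ge\frac23\cdot8K\lambda R\cos\frac1{64}\ge K\lambda R.\qquad\square$$
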